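# Minimax Policy Evaluation for Diffusions via Temporal-Difference Learning with Multiscale Eligibility Traces

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous-time reinforcement learning has renewed interest in estimating the value function of a diffusion from one sampled trajectory. We determine the minimax mean squared error of this problem, up to constants, jointly in the trajectory length $T$, the sampling step and the discount rate. The drift and volatility are unknown and obey no quantitative smoothness bound. With fast sampling and a value function of Sobolev smoothness $\alpha\ge2$, the rate is $1/T$ in dimension $d\le3$, $(\log T)/T$ for $d=4$, and $T^{-2\alpha/(2\alpha+d-4)}$ for $d\ge5$.

The upper bound follows from a result for general Markov chains. We give each block of features its own eligibility trace, whose length is proportional to a relaxation time of that block. The resulting estimator has the approximation error of Monte Carlo regression, up to a factor $10/9$, and a variance term that cannot be improved even when the transition kernel is known. For diffusions with $d\ge5$, no single trace parameter $\lambda$ achieves the same balance of limiting bias and asymptotic variance.

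## 1 Introduction

Policy evaluation is a basic step of reinforcement learning. In robotics, finance and queueing, the state is often modeled as a diffusion observed at short intervals. The two classical methods are Monte Carlo regression and temporal-difference (TD) learning, and which of them uses data better is an old question [1, §6.2]. Monte Carlo converges to the best approximation that the features allow, but its targets are noisy. TD(0) has less noisy targets, but can amplify the approximation error. TD($\lambda$) interpolates between the two [2, 3].

Formally, we observe one trajectory $X_0,R_0,X_1,\dots,X_N$ and estimate $V(x)=\mathbb E_x\sum_t\gamma^tR_t$ in the $L^2$ norm of the stationary law. For a diffusion sampled at step $h$ with discount rate $\beta$, we have $\gamma=e^{-\beta h}$, and the trajectory lasts for time $T=Nh$. Ellipticity is known to help TD learning here [4]. To our knowledge, the following question has remained open:

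> *What is the minimax risk of estimating the value function of a diffusion with unknown coefficients from one sampled trajectory?*

It leads to a second question, about Markov chains in general:

> *Can one estimator have both the bias of Monte Carlo and the variance of TD(0)?*

We settle the first question. We answer the second affirmatively when the variance is measured through the relaxation times of Definition 2.3. Let $\Pi_j$ project onto nested feature spaces $S_1\subset\dots\subset S_J$, and let $\mathcal T_\lambda$ be the $\lambda$-Bellman operator. We replace the usual fixed-point equation by a multiscale one:

| **TD($\lambda$)** | **Multiscale TD** |
|:-:|:-:|
| $v=\Pi_J\mathcal T_\lambda v$ | $v=\sum_{j}(\Pi_j-\Pi_{j-1})\mathcal T_{\lambda_j}v$ |

Coarse features receive long traces and fine features receive short ones. For diffusions, this attains the rate

$$
\mathcal R(T)=\frac1{\beta^2T}+\psi_d(T)+\Big(\frac{h^2}{T}\Big)^{\frac{2\alpha}{2\alpha+d}},\qquad
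\psi_d(T)=\begin{cases}1/T,&d\le3,\\ \log(eT)/T,&d=4,\\ T^{-\frac{2\alpha}{2\alpha+d-4}},&d\ge5,\end{cases}\tag{1}
$$

and each of the three terms is necessary.

### 1.1 Related Works

**Continuous-time policy evaluation.** Martingale formulations are developed in [5], and discretization error is studied in [6, 7]. The closest work is by Mou [4], with a sequel on control [8]. It bounds the $H^1$ error of least-squares TD from one sampled trajectory, under smoothness conditions on the coefficients. We remove the quantitative smoothness conditions, obtain faster rates in $L^2$, and prove matching lower bounds. For $d\ge3$, these rates cannot be deduced from an $H^1$ bound (Remark 3). The denominator $2\alpha+d-4$ also appears in learning solutions of a *known* elliptic equation [9]. A related gain of two dimensions is known for estimating invariant densities [10].

**Bias and variance of TD learning.** Cheikhi and Russo [11] compare TD and Monte Carlo asymptotically in tabular chains. Mou, Pananjady and Wainwright [12] show that the approximation factor of TD(0) is unavoidable in the worst case when transitions are sampled independently. Duan and Wainwright [13] analyze multi-step methods on one path, with a common look-ahead for all features. The role of the Dirichlet form in TD was identified in [14, 15].

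Earlier variants use history-dependent traces [16], several discount factors [17], or several trace time scales [18]. Our telescoping sum and coarse-to-fine schedule come from multigrid and multilevel methods [19, 20, 21]. The new ingredient is to tie the trace length to an orthogonal block of features, which gives a contraction whose modulus does not depend on the discount.

| Parameter | $T$ | $h$ | $\beta$ | $\alpha$ | $m_j$ | $\tau_j$ |
|---|---|---|---|---|---|---|
| Meaning | duration | sampling step | discount rate | smoothness of $V$ | dimension of $S_j$ | relaxation time of block $j$ |

*Table 1: The first four parameters describe the diffusion problem. The last two describe a feature hierarchy on a general chain.*

### 1.2 Contribution and Technical Challenges

- **A sharp oracle inequality.** After a burn-in, multiscale TD has risk at most $\frac{10}9\|V-\Pi_JV\|^2$, plus a variance term of order $\sigma^2\sum_jm_j\tau_j^2/N$, plus a term of order $N^{-3}$. We prove a matching lower bound for the variance term. The chain need not be reversible, and the feature spaces need not be invariant. A square-function estimate controls the interaction between scales.
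- **The minimax rate for diffusions.** We prove (1) with no logarithmic gap. When $\alpha=2$, the optimal number of features can be proportional to $T$, which is too many for standard matrix concentration. Our proof uses only second moments along fixed vectors.
- **A separation from TD($\lambda$).** For $d\ge5$, every scalar $\lambda$ loses a power of $T$ in its limiting bias or its asymptotic variance.

## 2 Preliminaries, Notations, and Assumptions

Let $(X_t)_{t\ge0}$ be a Markov chain with respect to a filtration $(\mathcal F_t)$, with kernel $P$, started from an invariant law $\mu$. The reward $R_t$ is $\mathcal F_{t+1}$-measurable, and $\gamma\in(0,1)$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$, and $|\cdot|$ for the Euclidean norm.

**Assumption 2.1 (Chain and rewards).**

- **(a) Bellman noise.** The value function $V$ belongs to $L^2(\mu)$. The errors $\xi_t=R_t+\gamma V(X_{t+1})-V(X_t)$ satisfy $\mathbb E[\xi_t\mid\mathcal F_t]=0$ and $\mathbb E[\xi_t^2\mid\mathcal F_t]\le\sigma^2$.
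- **(b) Mixing.** For some integer $t_*\ge1$ and $\mu$-almost every $x$, we have $\frac12\mu\le P^{t_*}(x,\cdot)\le\frac32\mu$.

Fix a sequence of features and integers $m_1<\dots<m_J$. Let $\phi^j$ be the vector of the first $m_j$ features, $S_j$ their span, and $\Pi_j$ the orthogonal projection onto $S_j$. Put $\Pi_0=0$ and $Q_j=\Pi_j-\Pi_{j-1}$. These projections depend on $\mu$ and are unknown to the learner.

**Assumption 2.2 (Features).** For some $\kappa\ge1$ and all $j$ and $x$,
$$\kappa^{-1}I\preceq\Sigma_j:=\int\phi^j(\phi^j)^\top d\mu\preceq\kappa I,\qquad |\phi^j(x)|^2\le\kappa m_j .$$

The discounted Dirichlet form is
$$\mathcal E(u)=\langle u,(I-\gamma P)u\rangle=(1-\gamma)\|u\|^2+\tfrac\gamma2\,\mathbb E\big(u(X_1)-u(X_0)\big)^2 .$$

**Definition 2.3 (Relaxation times).** Numbers $\tau_1,\dots,\tau_J\ge1$ with $\tau_j\ge2\tau_{j+1}$ are *relaxation times* of the hierarchy if
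$$\|u-\Pi_{j-1}u\|^2\le\tau_j\,\mathcal E(u)\qquad\text{for all }u\in L^2(\mu)\text{ and all }j.\tag{2}$$

**Remark 1.** Inequality (2) always holds with $\tau_j=1/(1-\gamma)$. When $S_{j-1}$ consists of piecewise constant functions, it is a Poincaré inequality within the cells. The spacing condition is no restriction: round the times up to powers of two and merge blocks with equal times.

**Definition 2.4 (Diffusion class).** Fix $\alpha\ge2$, $M\ge2$ and $h,\beta\in(0,1]$. An instance belongs to $\mathcal D(\alpha,M)$ if $\gamma=e^{-\beta h}$ and $X_t=Z_{th}$, where $Z$ is a stationary solution of
$$dZ_s=b(Z_s)\,ds+a(Z_s)^{1/2}\,dW_s\quad\text{on }\mathbb T^d=\mathbb R^d/\mathbb Z^d,$$
and the following conditions hold.

- **(a) Coefficients.** The drift $b$ is measurable with $|b|\le M$. The matrix $a$ is continuous with $M^{-1}I\preceq a\preceq MI$. Its modulus of continuity is unrestricted.
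- **(b) Coverage.** The density of $\mu$ lies in $[M^{-1},M]$.
- **(c) Value and noise.** Assumption 2.1(a) holds with $\sigma^2=Mh$, and $\|V-\int V\,dx\|_{H^\alpha}\le M$.

**Example 1 (Continuous-time value function).** For a bounded reward rate $r$, let
$$R_t=\int_0^he^{-\beta s}r(Z_{th+s})\,ds .$$
Then $V(x)=\mathbb E_x\int_0^\infty e^{-\beta s}r(Z_s)\,ds$, with no discretization error. It solves $\beta V-LV=r$, where $L=\frac12\operatorname{tr}(aD^2)+b\cdot\nabla$. Itô's formula gives $\mathbb E[\xi_t^2\mid\mathcal F_t]\le M\|\nabla V\|_\infty^2h$. Independent centered reward noise of variance $O(h)$ may also be added.

**Bellman operators.** For $\lambda\in[0,1]$, the operator underlying TD($\lambda$) is
$$\mathcal T_\lambda v=V+\Gamma_\lambda(v-V),\qquad\Gamma_\lambda=(1-\lambda)\gamma P(I-\lambda\gamma P)^{-1}.$$

Constants $c,C$ are absolute in statements about general chains. In statements about diffusions, they may depend on $d,\alpha,M$.

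## 3 Main Theorem: Risk of Multiscale Temporal-Difference Learning

The classical bound $\|\Gamma_\lambda\|\le\gamma(1-\lambda)/(1-\gamma\lambda)$ [2] is small only when the trace is as long as the horizon. Our first result shows that each block needs a trace only as long as its own relaxation time. The proof is a quadratic estimate of the kind used for accretive operators [22].

**Lemma 3.1 (Multiscale contraction).** *Let $\eta>0$ and $\lambda_j=\tau_j/(\tau_j+\eta)$. For every $e\in L^2(\mu)$,*
$$\Big\|\sum_jQ_j\Gamma_{\lambda_j}e\Big\|^2\le3\eta\,\|e\|^2 .$$

*Proof.* Put $A=I-\gamma P$, $s_j=\eta/\tau_j=(1-\lambda_j)/\lambda_j$ and $f=\gamma Pe$. Then
$$\Gamma_{\lambda_j}e=s_j(s_j+A)^{-1}f=s_j\int_0^\infty \exp(-s_jt)\exp(-tA)f\,dt .$$
Let $G(t)=\mathcal E(\exp(-tA)f)^{1/2}$. Since $\frac d{dt}\|\exp(-tA)f\|^2=-2G(t)^2$, we have $\int_0^\infty G^2\le\frac12\|e\|^2$.

The ranges of the $Q_j$ are orthogonal, and $\|Q_ju\|\le\|u-\Pi_{j-1}u\|$. By (2) and the triangle inequality for the norm $\mathcal E^{1/2}$,
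$$\Big\|\sum_jQ_j\Gamma_{\lambda_j}e\Big\|^2\le\sum_j\tau_j\,\mathcal E(\Gamma_{\lambda_j}e)\le\eta\sum_j\Big(\int_0^\infty k_jG\Big)^2,\qquad k_j(t)=\sqrt{s_j}\exp(-s_jt).$$
The Gram matrix of the $k_j$ has entries $\sqrt{s_is_j}/(s_i+s_j)\le2^{-|i-j|/2}$. Its row sums are below $6$, so its norm is below $6$. The last sum is therefore at most $6\int G^2\le3\|e\|^2$. ∎

### 3.1 The Estimator

Take $\eta=1/100$. One *round* of batch size $n$ maps a current estimate $v\in S_J$ to a new estimate $v^+$.

1. Discard $t_*$ transitions, and number the next $n$ transitions $t=0,\dots,n-1$. With $z^j_{-1}=0$, compute
$$z^j_t=\gamma\lambda_jz^j_{t-1}+\phi^j(X_t),\qquad\hat g_j=\frac1n\sum_{t<n}z^j_t\big(R_t+\gamma v(X_{t+1})-v(X_t)\big).$$
2. Discard $t_*$ more transitions. From the next $n$ states, form the empirical versions $\hat\Sigma_j$ of $\Sigma_j$. Let $\hat H_j$ invert $\hat\Sigma_j$ on its eigenspaces with eigenvalue at least $1/(2\kappa)$, and vanish on the others.
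3. With $\hat H_0=0$ and smaller matrices padded with zeros, set
$$v^+=v+\sum_j(\phi^j)^\top(\hat H_j-\hat H_{j-1})\hat g_j .$$

### 3.2 Main Results

The upper bounds are proved in Appendix B, and the lower bound in Appendix D.

**Theorem 3.2 (Bound for one round).** *Suppose Assumptions 2.1 and 2.2 hold, and*
$$n\ge n_0:=\Big\lceil C\kappa^8\Big(\sum_j\sqrt{m_j(t_*+\tau_j)}\Big)^2\Big\rceil .$$
*If $v\in S_J$ is determined by the data preceding the round, then, conditionally on those data,*
$$\mathbb E\|v^+-V\|^2\le\frac1{10}\|v-V\|^2+\|V-\Pi_JV\|^2+C\kappa^2\frac{\sigma^2}n\sum_jm_j\tau_j^2 .$$

**Corollary 3.3 (Oracle inequality).** *Given $N\ge4n_0$ transitions, start from $v=0$ and run rounds of sizes $n_0,2n_0,4n_0,\dots$ while the data last. The final estimate satisfies*
$$\mathbb E\|\hat V-V\|^2\le\frac{10}9\|V-\Pi_JV\|^2+C\kappa^2\frac{\sigma^2}N\sum_jm_j\tau_j^2+C\Big(\frac{n_0}N\Big)^3\|V\|^2 .$$

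**Remark 2.** Suppose that $P$ is reversible, the features are its leading eigenfunctions with eigenvalues $p_i$, the noise has constant conditional variance, and $V\in S_J$. Least-squares TD(0) then has asymptotic variance $\sigma^2\sum_i(1-\gamma p_i)^{-2}/N$. If the times $(1-\gamma p_i)^{-1}$ are grouped dyadically, this has the order of our variance term. Corollary 3.3 keeps that order without any of these suppositions.

**Theorem 3.4 (Lower bound).** *Let $1=m_1<\dots<m_J$ be powers of two. Let $\tau_1=1/(1-\gamma)$, $\tau_j\ge2\tau_{j+1}$, $\tau_J\ge1$, and $N\ge(\sum_j\sqrt{m_j\tau_j})^2$. There are a mixing chain and features with these parameters and $\kappa=1$ for which the following holds. Every estimator, even one that knows $P$, has*
$$\mathbb E\|\hat V-V\|^2\ge c\,\frac{\sigma^2}N\sum_jm_j\tau_j^2$$
*for some reward law satisfying Assumption 2.1(a) with $V\in S_J$.*

## 4 Applications

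Let $\mathcal P_K$ be the space of real trigonometric polynomials with frequencies $|k|_\infty<K$. The results of this section are proved in Appendix E.

### 4.1 The Minimax Rate for Diffusions

**Theorem 4.1.** *For all $d\ge1$, all $h,\beta\in(0,1]$ and all $T=Nh\ge1/\beta$,*
$$c\,\mathcal R(T)\le\inf_{\hat V}\sup_{\mathcal D(\alpha,M)}\mathbb E\|\hat V-V\|^2\le C\,\mathcal R(T).$$
*Multiscale TD with Fourier features attains the upper bound. The lower bound $c\,\psi_d(T)$ holds even in Example 1 with $a=I$, a known reward rate, and the whole path observed.*

For Hölder volatility, the conditions on $\mu$ and $V$ hold automatically.

**Corollary 4.2 (Measurable drift and reward).** *Fix $\varepsilon\in(0,1)$, and let $\beta=1$, $T\ge2$ and $h\le T^{-1/2}$. Consider all instances of Example 1 that satisfy Definition 2.4(a), with $|r|\le M$ and with the $\varepsilon$-Hölder seminorm of $a$ at most $M$. Up to constants depending on $d,M,\varepsilon$, the minimax risk is $1/T$ for $d\le3$, $(\log T)/T$ for $d=4$, and $T^{-4/d}$ for $d\ge5$.*

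**Remark 3.** For $d\ge3$, our construction also gives the lower bound $cT^{-(2\alpha-2)/(2\alpha+d-4)}$ for squared $H^1$ loss. This is polynomially larger than $\psi_d(T)$. For $\alpha=2$ and $d=3$, it is $T^{-2/3}$, whereas the $L^2$ risk is $1/T$.

### 4.2 A Single Trace Parameter Does Not Suffice

Least-squares TD($\lambda$) [23] on $\mathcal P_K$ returns the $\hat v\in\mathcal P_K$ that solves
$$\sum_tz_t\big(R_t+\gamma\hat v(X_{t+1})-\hat v(X_t)\big)=0,$$
with one trace $z_t=\gamma\lambda z_{t-1}+\phi(X_t)$ for all features. Its limit is the fixed point $v_\lambda=\Pi\mathcal T_\lambda v_\lambda$, where $\Pi$ projects onto $\mathcal P_K$.

**Theorem 4.3.** *Let $d\ge2$, $\beta=1$, $\lambda\in[0,1]$, and let $K$ be an integer with $C\le K\le h^{-1/2}$. Put $s=\min\{1+(1-\lambda)/h,\,K^2\}$. Then $\mathcal D(\alpha,M)$ contains:*

1. *an instance with $\|v_\lambda-V\|^2\ge\mathsf B:=cK^{-2\alpha}(1+s^2/K^2)$;*
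2. *an instance on which $\sqrt T(\hat v-v_\lambda)$ has a Gaussian limit with total variance at least $\mathsf V:=cK^{d-2}/s$.*

*If $d\ge5$, then for all such $K$ and $\lambda$ and all $T\ge1$,*
$$\mathsf B+\frac{\mathsf V}T\ge c\min\Big\{T^{-\frac{2\alpha}{2\alpha+d-3}},\;T^{-\frac{2\alpha-2}{2\alpha+d-6}}\Big\}.$$

Both terms in the minimum are polynomially larger than $\psi_d(T)$. For $\alpha=2$ and $d=6$, the bound is $T^{-4/7}$, against the minimax rate $T^{-2/3}$.

**Remark 4.** Theorem 4.3 concerns limiting bias and asymptotic variance. It is not a finite-sample risk bound. Its first instance has a rapidly oscillating volatility, and we do not claim that TD(0) is suboptimal when the coefficients are uniformly smooth.

### 4.3 Implication of Our Results

**Selection of the trace length.** In Theorem 4.3, Monte Carlo has $s=1$ and pays variance $K^{d-2}/T$. TD(0) has $s=K^2$ and pays only $K^{d-4}/T$, but its squared approximation error can grow by a factor $K^2$. The excess variance sits in the fine features and the excess bias sits in the coarse ones. Separate traces remove both.

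**Takeaway to practitioners.** A feature of frequency $k\ne0$ should carry a trace whose physical duration is of order $|k|^{-2}+h$. Only the constant feature needs a trace as long as the horizon. Reducing the sampling step below $T^{-1/2}$ does not improve the order of the risk.

## 5 Conclusions

We determined the minimax risk of policy evaluation for elliptic diffusions observed along one sampled trajectory. The optimal estimator is a model-free TD method whose trace length varies across feature blocks, and its analysis applies to general mixing Markov chains. Our results are on-policy, and the estimator uses known bounds on the relaxation times, the mixing time, the feature conditioning and the smoothness. Choosing these from data and extending the contraction to off-policy sampling remain open.

## References

1. R. Sutton and A. Barto. *Reinforcement Learning: An Introduction*, 2nd ed. MIT Press, 2018.
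2. J. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control*, 1997.
3. M. Kearns and S. Singh. Bias-variance error bounds for temporal difference updates. *COLT*, 2000.
4. W. Mou. Statistical guarantees for continuous-time policy evaluation: blessing of ellipticity and new tradeoffs. arXiv preprint, 2025.
5. Y. Jia and X. Y. Zhou. Policy evaluation and temporal-difference learning in continuous time and space: a martingale approach. *JMLR*, 2022.
6. W. Mou and Y. Zhu. On Bellman equations for continuous-time policy evaluation I: discretization and approximation. arXiv preprint, 2024.
7. Y. Zheng et al. Beyond Bellman: high-order generator regression for continuous-time policy evaluation. arXiv:2604.18972, 2026.
8. W. Mou. Continuous-time reinforcement learning: ellipticity enables model-free value function approximation. arXiv:2602.06930, 2026.
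9. Y. Lu, H. Chen, J. Lu, L. Ying and J. Blanchet. Machine learning for elliptic PDEs: fast rate generalization bound, neural scaling law and minimax optimality. *ICLR*, 2022.
10. A. Dalalyan and M. Reiß. Asymptotic statistical equivalence for ergodic diffusions: the multidimensional case. *Probab. Theory Relat. Fields*, 2007.
11. D. Cheikhi and D. Russo. On the statistical benefits of temporal difference learning. *ICML*, 2023.
12. W. Mou, A. Pananjady and M. Wainwright. Optimal oracle inequalities for projected fixed-point equations, with applications to policy evaluation. *Math. Oper. Res.*, 2023.
13. Y. Duan and M. Wainwright. Policy evaluation from a single path: multi-step methods, mixing and mis-specification. arXiv preprint, 2022.
14. Y. Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv preprint, 2018.
15. R. Liu and A. Olshevsky. Temporal difference learning as gradient splitting. *ICML*, 2021.
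16. H. Yu, A. R. Mahmood and R. Sutton. On generalized Bellman equations and temporal-difference learning. *JMLR*, 2018.
17. J. Romoff et al. Separating value functions across time-scales. *ICML*, 2019.
18. T. Kobayashi. Adaptive and multiple time-scale eligibility traces for online deep reinforcement learning. *Robotics and Autonomous Systems*, 2022.
19. C.-S. Chow and J. Tsitsiklis. An optimal one-way multigrid algorithm for discrete-time stochastic control. *IEEE Trans. Automat. Control*, 1991.
20. O. Ziv and N. Shimkin. Multigrid methods for policy evaluation and reinforcement learning. *IEEE Int. Symp. Intelligent Control*, 2005.
21. M. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.
22. A. McIntosh. Operators which have an $H_\infty$ functional calculus. *Proc. Centre Math. Anal. Austral. Nat. Univ.*, 1986.
23. J. Boyan. Technical update: least-squares temporal difference learning. *Machine Learning*, 2002.
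24. D. Stroock and S. R. S. Varadhan. *Multidimensional Diffusion Processes*. Springer, 1979.
25. A. Lunardi. *Analytic Semigroups and Optimal Regularity in Parabolic Problems*. Birkhäuser, 1995.
26. J. Nash. Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.*, 1958.
27. A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
28. Y. Meyer. *Wavelets and Operators*. Cambridge University Press, 1992.
29. V. Bogachev and S. Shaposhnikov. Integrability and continuity of solutions to double divergence form equations. *Ann. Mat. Pura Appl.*, 2017.
30. D. Gilbarg and N. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.
31. T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1966.

# Appendices

## A Concentration Lemmas

Assumption 2.1(b) has two consequences. First, $\|P^{t_*}f\|\le\frac12\|f\|$ whenever $f$ has mean zero. Second, given $\mathcal F_t$, the law of $(X_{t+t_*+i})_{i\ge0}$ is almost surely at most $3/2$ times the stationary law. In either batch of a round, second moments of functions of the states may therefore be computed under stationarity, at the cost of a factor $3/2$.

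**Lemma A.1.** *For the stationary chain, an integer $k\ge0$ and a square-integrable vector $Y_t=F(X_t,X_{t+k})$,*
$$\mathbb E\Big|\frac1n\sum_{t<n}Y_t-\mathbb EY_0\Big|^2\le\frac{2k+4t_*}n\,\mathbb E|Y_0|^2 .$$

*Proof.* We may assume $\mathbb EY_0=0$. Let $f(x)=\mathbb E[Y_0\mid X_0=x]$. For $l\ge k$,
$$|\mathbb E\,Y_0\cdot Y_l|=|\mathbb E\,Y_0\cdot(P^{l-k}f)(X_k)|\le2^{-\lfloor(l-k)/t_*\rfloor}\,\mathbb E|Y_0|^2 .$$
For $l<k$, the covariance is at most $\mathbb E|Y_0|^2$ in absolute value. Summing over lags proves the claim. ∎

**Lemma A.2 (Trace statistics).** *Let $e=v-V$ and $g_j=\int\phi^j(\Gamma_{\lambda_j}e-e)\,d\mu$. If $n\ge101\tau_j$, then, conditionally on the data preceding the round,*
$$\mathbb E|\hat g_j-g_j|^2\le\frac{C\kappa m_j}n\Big(\sigma^2\tau_j^2+(t_*+\tau_j)\|e\|^2\Big).$$

*Proof.* Drop the index $j$. Put $\theta=\gamma\lambda$, $\ell=1/(1-\theta)\le101\tau$ and $e_t=e(X_t)$. The TD error of $v$ equals $\xi_t+\gamma e_{t+1}-e_t$.

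The trace $z_t$ is $\mathcal F_t$-measurable and satisfies $|z_t|^2\le\kappa m\ell^2$. Hence the martingale average $\frac1n\sum z_t\xi_t$ has second moment at most $\kappa m\ell^2\sigma^2/n$.

For the remaining part, let $w_k=\gamma(1-\lambda)\theta^{k-1}$ and $U_t=\sum_{k\ge1}w_ke_{t+k}$. Then
$$\Gamma_\lambda=\sum_{k\ge1}w_kP^k,\qquad\sum_{k\ge1}w_k\le1,\qquad\sum_{k\ge1}kw_k\le\ell,$$
and $\sum_{i\ge0}\theta^i(\gamma e_{t+i+1}-e_{t+i})=U_t-e_t$. Exchanging the order of summation gives
$$\frac1n\sum_{t<n}z_t(\gamma e_{t+1}-e_t)=\frac1n\sum_{t<n}\phi(X_t)(U_t-e_t)-\frac{U_n-e_n}n\sum_{t<n}\theta^{n-t}\phi(X_t).$$

Under stationarity, the first term has mean $g$. Apply Lemma A.1 to $\phi(X_t)e_{t+k}$ for each $k\ge0$, and use Jensen's inequality with the weights $w_k$. This bounds the variance of the first term by $C\kappa m(t_*+\ell)\|e\|^2/n$. The second term has second moment at most $4\kappa m\ell^2\|e\|^2/n^2$. Since $\ell\le n$, the result follows. ∎

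**Lemma A.3 (Truncated inverse).** *Let $\Sigma\succeq\kappa^{-1}I$ be deterministic. Let $\hat\Sigma\succeq0$ be random, with $\mathbb E|(\hat\Sigma-\Sigma)y|^2\le\delta^2|y|^2$ for every fixed $y$. Its inverse $\hat H$, truncated at $1/(2\kappa)$, satisfies*
$$\mathbb E|(\hat H-\Sigma^{-1})g|^2\le16\kappa^4\delta^2|g|^2\quad\text{for every fixed }g.$$

*Proof.* Let $D$ project onto the discarded eigenspaces, and put $q=\sup_{|y|=1}(\mathbb E|Dy|^2)^{1/2}\le1$. For a unit vector $y$, let $y'=\Sigma^{-1}y$, so that $|y'|\le\kappa$. Then
$$|Dy|\le|D\hat\Sigma y'|+|(\Sigma-\hat\Sigma)y'|\le\frac{|Dy'|}{2\kappa}+|(\Sigma-\hat\Sigma)y'| .$$
Thus $q\le q/2+\kappa\delta$, which gives $q\le2\kappa\delta$.

Now take $y=\Sigma^{-1}g$. Since $\hat H\hat\Sigma=I-D$,
$$\hat Hg-y=\hat H(\Sigma-\hat\Sigma)y-Dy .$$
Each term has root mean square at most $2\kappa\delta|y|\le2\kappa^2\delta|g|$. ∎

## B Upper Bound for the Risk

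**Proof of Theorem 3.2.** Put $e=v-V$, $H_j=\Sigma_j^{-1}$, $H_0=0$, and
$$\varrho=\sum_j\sqrt{\frac{m_j(t_*+\tau_j)}n},\qquad\mathsf s^2=\frac{\sigma^2}n\sum_jm_j\tau_j^2 .$$
The condition $n\ge n_0$ makes $\kappa^8\varrho^2$ smaller than any prescribed absolute constant. It also gives $n\ge101\tau_j$.

If $g=\int\phi^ju\,d\mu$, then $(\phi^j)^\top(H_j-H_{j-1})g=Q_ju$. Every $g\in\mathbb R^{m_j}$ has this form, with $u=(\phi^j)^\top H_jg$ and $\|u\|^2\le\kappa|g|^2$. Since $v-\Pi_Je=\Pi_JV$, we obtain $v^+-\Pi_JV=\mathrm I+\mathrm{II}+\mathrm{III}$, where
$$\mathrm I=\sum_jQ_j\Gamma_{\lambda_j}e,\qquad\mathrm{II}=\sum_j(\phi^j)^\top(H_j-H_{j-1})(\hat g_j-g_j),$$
$$\mathrm{III}=\sum_j(\phi^j)^\top\big[(\hat H_j-H_j)-(\hat H_{j-1}-H_{j-1})\big]\hat g_j .$$

Lemma 3.1 gives $\|\mathrm I\|^2\le0.03\|e\|^2$.

The summands of II lie in the orthogonal ranges of the $Q_j$. By Lemma A.2,
$$\mathbb E\|\mathrm{II}\|^2\le\kappa\sum_j\mathbb E|\hat g_j-g_j|^2\le C\kappa^2(\mathsf s^2+\varrho^2\|e\|^2).$$

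For III, condition also on the first batch, which fixes the $\hat g_j$. Lemma A.1 with $k=0$ shows that $\hat\Sigma_j$ satisfies the hypothesis of Lemma A.3 with $\delta^2=6\kappa^2m_jt_*/n$. Moreover, $|g_j|\le2\sqrt\kappa\|e\|$, so Lemma A.2 gives $\mathbb E|\hat g_j|^2\le C\kappa(\|e\|^2+\mathsf s^2)$. By Minkowski's inequality,
$$(\mathbb E\|\mathrm{III}\|^2)^{1/2}\le C\kappa^{7/2}\sum_j\sqrt{\frac{m_jt_*}n}\,(\mathbb E|\hat g_j|^2)^{1/2}\le C\kappa^4\varrho\,(\|e\|^2+\mathsf s^2)^{1/2}.$$

Combining the three estimates,
$$\mathbb E\|v^+-\Pi_JV\|^2\le(0.09+C\kappa^8\varrho^2)\|e\|^2+C\kappa^2\mathsf s^2\le\tfrac1{10}\|e\|^2+C\kappa^2\mathsf s^2 .$$
Since $v^+\in S_J$, Pythagoras' theorem completes the proof. ∎

**Proof of Corollary 3.3.** A round of size $n\ge n_0$ uses at most $4n$ transitions. If exactly $I$ rounds are completed, then $2^I\ge N/(8n_0)$. Iterate Theorem 3.2, and use
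$$\sum_{i\ge0}10^{-i}=\frac{10}9,\qquad\sum_{i=1}^I\frac{10^{i-I}}{2^{i-1}n_0}\le\frac C{2^In_0},\qquad10^{-I}\le2^{-3I}.\qquad∎$$

## C Bounds on Relaxation and Mixing Times

Assume conditions (a) and (b) of Definition 2.4. The norms of $L^2(\mu)$ and $L^2(dx)$ are then equivalent.

We use the following standard facts [24; 25, Chapter 3]. For continuous uniformly elliptic $a$ and bounded measurable $b$, the diffusion is unique in law. Its transition semigroup $(P_t)$ is analytic on $L^2$, with generator $L$ and domain $H^2$. We use these facts only qualitatively, so no constant below depends on the modulus of continuity of $a$.

Write $\mathcal E_t(u)=\langle u,u-P_tu\rangle$.

**Lemma C.1.** *For every $u\in L^2$ and $0<t\le1$, there is $w\in H^1$ such that*
$$\|u-w\|^2+t\|\nabla w\|^2\le C\,\mathcal E_t(u).\tag{3}$$
*Consequently, for some $C_0\ge1$ and every integer $K\ge1$,*
$$\operatorname{dist}(u,\mathcal P_K)^2\le C_0\Big(1+\frac1{hK^2}\Big)\mathcal E(u).\tag{4}$$

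*Proof.* For smooth $f$, invariance gives $\int L(f^2)\,d\mu=0$. Equivalently,
$$-2\langle f,Lf\rangle=\int\nabla f^\top a\nabla f\,d\mu .$$
This extends to $H^2$ by density. Therefore
$$2\mathcal E_t(u)=\|u-P_tu\|^2+\|u\|^2-\|P_tu\|^2\ge\|u-P_tu\|^2+\frac1M\int_0^t\|\nabla P_su\|^2ds .$$
Choose $s\in(0,t)$ such that $w=P_su$ satisfies $t\|\nabla w\|^2\le2M\mathcal E_t(u)$.

Split $w=w_1+w_2$, where $w_1$ contains the frequencies $|k|\le t^{-1/2}$. The coefficients are bounded, so $\|Lw_1\|\le Ct^{-1/2}\|\nabla w\|$. Also $\|w_2\|\le C\sqrt t\,\|\nabla w\|$. Hence
$$\|P_tu-w\|=\|P_{t-s}w-w\|\le t\|Lw_1\|+2\|w_2\|\le C\sqrt t\,\|\nabla w\| .$$
Together with $\|u-P_tu\|^2\le2\mathcal E_t(u)$, this proves (3).

For (4), take $t=h$. Use $\operatorname{dist}(w,\mathcal P_K)\le CK^{-1}\|\nabla w\|$ and $\mathcal E\ge\gamma\mathcal E_h\ge\mathcal E_h/3$. ∎

**Lemma C.2.** *Assumption 2.1(b) holds with $t_*=\lceil C/h\rceil$.*

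*Proof.* We follow Nash's argument [26]. Let $\tilde P_t$ be either $P_t$ or its adjoint in $L^2(\mu)$, with generator $\tilde L$. Both semigroups are analytic, preserve $\mu$, contract $L^1(\mu)$, and have the same forms $\mathcal E_t$.

If $u$ is in the domain of $\tilde L$, then $\mathcal E_t(u)/t\to-\langle u,\tilde Lu\rangle$ as $t\downarrow0$. The functions $w$ in (3) then converge to $u$ in $L^2$ and stay bounded in $H^1$. By lower semicontinuity,
$$\|\nabla u\|^2\le-C\langle u,\tilde Lu\rangle .$$

For $u$ of $\mu$-mean zero, Nash's inequality on the torus and the Poincaré inequality give
$$\|u\|^{2+4/d}\le C\|\nabla u\|^2\|u\|_{L^1}^{4/d}.$$
Thus $y(t)=\|\tilde P_tu\|^2$ satisfies $y'\le-c\,y^{1+2/d}\|u\|_{L^1}^{-4/d}$, and so $y(t)\le Ct^{-d/2}\|u\|_{L^1}^2$.

It follows that $\|\tilde P_t-\mu\|_{L^1\to L^2}\le Ct^{-d/4}$ for both semigroups. By duality and composition, $\|P_{2t}-\mu\|_{L^1\to L^\infty}\le Ct^{-d/2}$. This is at most $1/2$ once $t$ exceeds a constant. ∎

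## D Lower Bound for General Chains

We use Assouad's lemma in the following form [27, §2.7].

**Lemma D.1.** *Let $(\chi_l)$ be a finite orthonormal family, and let $V_\omega=V_0+\sum_l\omega_l\epsilon_l\chi_l$ with $\omega_l\in\{\pm1\}$. Suppose that changing one sign changes the law of the data by at most $A$ in Kullback–Leibler (KL) divergence. Then every estimator has squared risk at least $\frac14e^{-A}\sum_l\epsilon_l^2$ for some $\omega$.*

**Proof of Theorem 3.4.** Let $\mu$ be uniform on $m_J$ points. Choose nested partitions into $m_j$ equal cells, and let $S_j$ consist of the functions that are constant on the cells of level $j$. Nested orthonormal bases have $|\phi^j(x)|^2=m_j$, so $\kappa=1$.

Put $p_j=(1-1/\tau_j)/\gamma$ and $p_{J+1}=0$. Then $1=p_1>p_2>\dots>p_J\ge0$, and
$$P=\sum_j(p_j-p_{j+1})\Pi_j$$
is a mixing Markov kernel. It satisfies $I-\gamma P=\sum_jQ_j/\tau_j$, which gives (2). The chain leaves its level-$j$ cell in one step with probability at most $1-p_j\le1/(\gamma\tau_j)$.

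The range of $Q_j$ contains at least $m_j/2$ orthonormal functions with disjoint supports and supremum norm at most $\sqrt{m_j}$. For $j=1$, take the constant. For $j\ge2$, take normalized differences of indicators of paired sibling cells. Give these functions the amplitude $\epsilon_j=\sigma\tau_j/(4\sqrt N)$, take $V_0=0$, and set
$$R_t=\big((I-\gamma P)V_\omega\big)(X_t)+\tfrac\sigma2\varepsilon_t,$$
with independent standard Gaussian $\varepsilon_t$.

Given $X_t$, the standard deviation of $\gamma V_\omega(X_{t+1})$ is at most
$$\sum_j2\tau_j^{-1/2}\|Q_jV_\omega\|_\infty\le\frac\sigma2\sum_j\sqrt{m_j\tau_j/N}\le\frac\sigma2 .$$
So Assumption 2.1(a) holds. One sign change has KL divergence $N(2\epsilon_j/\tau_j)^2/(\sigma^2/2)=1/2$. Lemma D.1 gives the result. ∎

## E Applications

### E.1 Upper bound in Theorem 4.1

**One round.** Let $T'\ge C_1/\beta$ and $n=\lceil T'/h\rceil$. Let $K$ be the largest power of two not exceeding
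$$\max\Big\{1,\;c_1\min\big(T'^{\frac1{2\alpha+d-4}},\,(T'/h^2)^{\frac1{2\alpha+d}}\big)\Big\}.$$
Let $2^{J-2}$ be the largest power of two not exceeding $\min(K,h^{-1/2})$. Take $S_j=\mathcal P_{2^{j-1}}$ for $j<J$, and $S_J=\mathcal P_{2K}$. The real Fourier basis satisfies Assumption 2.2 with $\kappa=M$. By (4) and $1-\gamma\ge\beta h/2$, valid relaxation times are
$$\tau_1=\frac{4C_0}{\beta h},\qquad\tau_j=\frac{2C_0\,4^{2-j}}h\quad(2\le j\le J).$$

Lemma C.2 and the geometric growth of $m_j$ give $n_0\le C(\beta^{-1}+K^d)/h$. Since $\alpha\ge2$, we have $K^d\le\max(1,c_1^dT')$. Hence $n\ge n_0$ when $c_1$ is small and $C_1$ is large.

The approximation term is at most $CK^{-2\alpha}\le C\mathcal R(T')$. Since $h\tau_J\le C(K^{-2}+h)$, the variance term is at most
$$\frac C{T'}\sum_jm_j(h\tau_j)^2\le\frac C{T'}\Big(\beta^{-2}+\sum_{1\le2^j\le2K}2^{j(d-4)}+h^2K^d\Big)\le C\mathcal R(T').$$
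Theorem 3.2 therefore gives
$$\mathbb E\|v^+-V\|^2\le\tfrac1{10}\,\mathbb E\|v-V\|^2+C\mathcal R(T').\tag{5}$$

**Initialization.** Let $k=\lfloor1/(\beta h)\rfloor\le N$, so that $(1-\gamma)k\ge1/4$. Start from the constant
$$v_0=\frac1{(1-\gamma)k}\sum_{t<k}R_t .$$
With $\bar V=\int V\,d\mu$ and $U=V-\bar V$, telescoping gives
$$v_0-\bar V=\frac{\sum_{t<k}\xi_t+U(X_0)-U(X_k)}{(1-\gamma)k}+\frac1k\sum_{t=1}^kU(X_t).$$
Thus $\mathbb E\|v_0-V\|^2\le C(k\sigma^2+\|U\|^2)\le C/\beta$. This is at most $C\mathcal R(T_0)$, where $T_0=C_1/\beta$.

**Iteration.** Run round $i\ge1$ with $T'=T_i=2^iT_0$. The feature spaces grow with $i$, so each estimate is an admissible input to the next round.

The function $\mathcal R$ is nonincreasing, and $T\mathcal R(T)$ is nondecreasing. In particular, $\mathcal R(T_{i-1})\le2\mathcal R(T_i)$. Induction in (5) gives $\mathbb E\|v_i-V\|^2\le C\mathcal R(T_i)$. If $I\ge0$ rounds are completed, then $T\le CT_I$, and hence $\mathcal R(T_I)\le C\mathcal R(T)$. ∎

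### E.2 Lower bound in Theorem 4.1

Use compactly supported orthonormal wavelets of regularity greater than $\alpha$ [28]. For each level $j\ge j_0$, keep those supported in $O=(0,1/8)^d$. Their number is of order $2^{jd}$, and each has $H^2$ norm at most $C4^j$. Any signed sum $w_j$ of them satisfies
$$\|w_j\|_{C^2}\le C2^{j(2+d/2)},\qquad\|w_j\|_{H^\alpha}\le C2^{j(\alpha+d/2)}.$$
All stationary densities below lie in $[1/2,2]$, so we may apply Lemma D.1 in $L^2(dx)$.

**The term $\psi_d(T)$.** Take $a=I$ and the rewards of Example 1, with
$$V_0=c_0\sin(2\pi x_1),\qquad r=\beta V_0-\tfrac12\Delta V_0,$$
where $c_0$ is small. On $O$ we have $\partial_1V_0\ge4c_0$.

Let $w$ be the signed sum over the levels $j_0\le j\le j_0+\lfloor(\log_2T)/(2\alpha+d-4)\rfloor$, with amplitudes $\epsilon_j=c_24^{-j}T^{-1/2}$. Since $\alpha\ge2$, we have $\|w\|_{C^2}+\|w\|_{H^\alpha}\le Cc_2$. Choose $c_2$ much smaller than $c_0$. With $e_1$ the first coordinate vector, define
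$$b=\frac{\beta w-\frac12\Delta w}{\partial_1(V_0+w)}\,e_1\quad\text{on }O,\qquad b=0\quad\text{elsewhere}.$$
Then $V=V_0+w$ solves $\beta V-LV=r$ exactly, so it is the value function.

The stationary density solves $\rho=1+2\Delta^{-1}\operatorname{div}(b\rho)$. The operator $\Delta^{-1}\operatorname{div}$ has an integrable kernel, and $\|b\|_\infty\le Cc_2/c_0$ is small. A Neumann series gives $\rho\in[1/2,2]$. These instances therefore belong to $\mathcal D(\alpha,M)$.

Changing one sign at level $j$ changes $b$ by at most $C4^j\epsilon_j\le CT^{-1/2}$ in $L^2$. By Girsanov's theorem, the KL divergence between the two stationary path laws is at most
$$\log4+T\|b-b'\|^2_{L^2(dx)}\le C .$$
The rewards are the same function of the path in all instances. Lemma D.1 gives the lower bound
$$\frac cT\sum_j2^{j(d-4)}\ge c\,\psi_d(T).$$
For squared $H^1$ loss, the wavelet characterization of $H^1$ adds a weight $4^j$ at level $j$. This proves Remark 3.

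**The other two terms.** Let $Z$ be Brownian motion, and set
$$R_t=\big((I-\gamma P)V\big)(X_t)+\sqrt h\,\varepsilon_t,$$
with independent standard Gaussian $\varepsilon_t$. If $\|\nabla V\|_\infty\le1$, the Gaussian Poincaré inequality bounds the conditional variance of $\xi_t$ by $2h$. The KL divergence between two such instances is
$$\frac T{2h^2}\|(I-\gamma P)(V-V')\|^2 .$$

First use the single level $j=j_0+\lfloor\log_2(T/h^2)/(2\alpha+d)\rfloor$, with amplitude $c_2h/\sqrt T$. The class constraints hold for small $c_2$, and one sign change has bounded divergence. Lemma D.1 gives
$$c\,2^{jd}h^2/T\ge c\,(h^2/T)^{2\alpha/(2\alpha+d)}.$$

Next use the constants $V=\pm1/(\beta\sqrt T)$. Since $1-\gamma\le\beta h$, their divergence is at most $2$. This gives $c/(\beta^2T)$. The largest of the three lower bounds is at least $c\,\mathcal R(T)$. ∎

### E.3 Proof of Corollary 4.2

For Hölder elliptic $a$ and bounded $b$, nonnegative solutions of $L^*\rho=0$ satisfy Harnack's inequality, with a constant depending only on these bounds [29]. Since $\int\rho=1$, the density is bounded above and below.

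We also have $\|V\|_\infty\le M$ and $LV=V-r$. For $p>\max(d,2)$, the estimate
$$\|V\|_{W^{2,p}}\le C(\|LV\|_{L^p}+\|V\|_{L^p})$$
of [30, Theorem 9.11] bounds both $\|V\|_{H^2}$ and $\|\nabla V\|_\infty$. So every instance lies in $\mathcal D(2,M')$ for a fixed $M'$.

When $h\le T^{-1/2}$, the last term of (1) is at most $T^{-8/(4+d)}\le\psi_d(T)$. This proves the upper bound. The first construction in E.2 satisfies the hypotheses of the corollary and gives the lower bound. ∎

### E.4 Proof of Theorem 4.3

If $Lu=-\nu u$, then $(I-\Gamma_\lambda)u=F(\nu)u$, where
$$F(\nu)=\frac{1-q}{1-\lambda q},\qquad q=e^{-(1+\nu)h}.$$
Put $s'=1+(1-\lambda)/h$. For $1\le\nu\le CK^2$, the condition $hK^2\le1$ gives
$$1-q\asymp h\nu,\qquad1-\lambda q\asymp h(s'+\nu),\qquad1-\gamma^2\lambda^2\asymp hs'.\tag{6}$$

**Bias.** Take
$$L=\tfrac12\Delta+\tfrac12\sin(2\pi Kx_2)\,\partial_1\partial_2 .$$
Here $b=0$, the eigenvalues of $a$ lie in $[1/2,3/2]$, and Lebesgue measure is invariant. On functions $e^{2\pi ix_1}f(y)$ with $y=2\pi Kx_2$, the operator $L$ acts as $2\pi^2(K^2A_\zeta-1)$, where
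$$A_\zeta f=f''+\zeta\sin(y)f',\qquad\zeta=i/K .$$

On even $2\pi$-periodic functions, $-1$ is a simple isolated eigenvalue of $A_0$. Analytic perturbation theory [31, Chapter VII] gives, for large $K$, a unique nearby eigenvalue $-\omega=-1+O(1/K)$. Its eigenfunction satisfies $f=\cos y+O(1/K)$ in $H^2$, and by the equation it is bounded in every fixed Sobolev norm.

Complex conjugation and the shift $y\mapsto y+\pi$ both turn $A_\zeta$ into $A_{-\zeta}$. By uniqueness, $\omega$ is real. Averaging the eigenvalue equation shows that the mean $f_0$ of $f$ satisfies $\omega f_0=\zeta/2+O(K^{-2})$. Thus $|f_0|\asymp1/K$.

Let
$$V=c_0K^{-\alpha}\operatorname{Re}\big(e^{2\pi ix_1}f(2\pi Kx_2)\big),$$
and use Example 1 with $r=V-LV$. For small $c_0$, this instance lies in $\mathcal D(\alpha,M)$.

The function $V$ is an eigenfunction with $\nu_K=2\pi^2(1+\omega K^2)$. Its projection $\Pi V=c_0K^{-\alpha}\operatorname{Re}(f_0e^{2\pi ix_1})$ is an eigenfunction with $\nu_0=2\pi^2$. The fixed-point equation is $\Pi(I-\Gamma_\lambda)(v_\lambda-V)=0$. Its solution is unique because $\|\Gamma_\lambda\|<1$, so
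$$v_\lambda=\frac{F(\nu_K)}{F(\nu_0)}\,\Pi V,\qquad\frac{F(\nu_K)}{F(\nu_0)}\asymp\frac{K^2s'}{s'+K^2}\asymp s .$$
Since $\|V-\Pi V\|\asymp K^{-\alpha}$ and $\|\Pi V\|\asymp K^{-\alpha-1}$, the first claim follows.

**Variance.** Take Brownian motion and $R_t=\sqrt h\,\varepsilon_t$, so that $V=v_\lambda=0$. The Fourier features are eigenfunctions. By the ergodic theorem, the least-squares TD matrix converges to the diagonal matrix with entries $F(\nu)$. The stationary trace of a feature has second moment
$$\frac{1+\lambda q}{(1-\gamma^2\lambda^2)(1-\lambda q)} .$$
Given the states, $\sum_tz_t\varepsilon_t$ is Gaussian. Hence $\sqrt T\hat v$ has a Gaussian limit. By (6), the coordinate with eigenvalue $\nu\ge1$ has variance
$$h^2\,\frac{(1+\lambda q)(1-\lambda q)}{(1-\gamma^2\lambda^2)(1-q)^2}\asymp\frac{s'+\nu}{s'\nu^2}.$$
There are at least $cK^d$ features with $\nu\asymp K^2$, and each contributes at least $c/(K^2s)$. This proves the second claim.

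**Balance.** Write $\max(s,K)=K^{1+u}$ with $u\in[0,1]$. For $d\ge5$,
$$\mathsf B+\frac{\mathsf V}T\ge c\Big(K^{-2(\alpha-u)}+\frac{K^{d-3-u}}T\Big)\ge c\,T^{-p(u)},\qquad p(u)=\frac{2(\alpha-u)}{2(\alpha-u)+d-3-u}.$$
The function $p$ is a ratio of affine functions with positive denominator, so it is monotone on $[0,1]$. Its maximum is therefore $p(0)$ or $p(1)$, and these are the two exponents in the theorem. ∎
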